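\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts, amsthm, amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathsf{Poisson}}
\newcommand{\A}{\mathsf{A}}

\title{A One-Lemma Proof of the Block Memoryless Capacity Bounds for Memory Limited Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arjmandi, Aminian, Gohari, Nasiri Kenari and Mitra bounded the capacity region of a single-hop network with input memory $k$ by $\frac{r}{k+r}\mathcal{C}_r\subseteq\mathcal{C}\subseteq\mathcal{C}_r$, where $\mathcal{C}_r$ is the normalized capacity region of a block memoryless network. Their proof builds a different auxiliary network for each inclusion. Here the two inclusions are obtained as two instances of one short lemma on changing the block size, with no auxiliary network. The alphabets are arbitrary when the network starts from a fixed initial word, as is implicit in the original converse. For finite output alphabets, an extra step removes the assumption on the start. The same lemma, with Chebyshev's inequality, gives the bounds for finite-memory LTI-Poisson networks under average intensity constraints. Shorter proofs are also given for the authors' point to point bounds, and for their symmetrized KL bound on the peak-limited Poisson channel with positive background noise.
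\end{abstract}

\section{Introduction}

In molecular communication by diffusion, a molecule released in one time slot may be absorbed several slots later. The LTI-Poisson model \cite{Arjmandi2013, Source} describes this delay by a linear filter followed by Poisson noise. If the filter has $k+1$ taps, each output is a noisy observation of $k+1$ consecutive inputs. Networks with this property are called \emph{memory limited networks} (MLNs).

It is classical to study intersymbol interference by passing to blocks that do not interact. Hirt and Massey \cite{Massey} did so for the Gaussian channel, Verd\'u \cite{Verdu} for multiple access channels, and Goldsmith and Effros \cite{Goldsmith} for Gaussian broadcast channels. The main theorem of Arjmandi \emph{et al.} \cite[Theorem 1]{Source} covers all single-hop architectures. It places the capacity region of an MLN between two multiples of the capacity region of a block memoryless network.

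The simplest earlier proof known to us is the one in \cite[Appendix A]{Source}, which is also described in the survey \cite{Survey}. It has two separate parts. For the inner bound, following \cite{Verdu}, outputs are deleted to form a weaker network. For the outer bound, fictitious inputs that reset the state are inserted to form a stronger network. Each new network is compared with the original one and then identified with the block network.

Our starting point is that a whole transmission over an MLN is itself \emph{one use of a block network with a very long block}. So there is only one question to answer: when can blocks of one size imitate blocks of another size? The inner bound is the case in which one long block imitates many short ones. The outer bound is the same statement with the two sizes exchanged.

The contributions are as follows.
\begin{itemize}
\item We derive both inclusions from one lemma (Theorem \ref{thm1}). For networks with a fixed initial word, which is the setting of the original proof, the complete argument is Appendix \ref{AppA}. It uses only the definitions.
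\item We treat two cases that the argument of \cite{Source} does not address: an arbitrary law for the first $k$ outputs when the output alphabets are finite (also in Theorem \ref{thm1}), and average cost constraints for a network started from a zero-cost letter (Theorem \ref{thm4}).
\item We shorten two other proofs of \cite{Source}. The point to point bounds follow from Theorem \ref{thm1}, under its hypotheses, without a continuity argument (Theorem \ref{thm2}). The symmetrized KL bound for the peak-limited Poisson channel with positive background noise follows from one pointwise inequality (Theorem \ref{thm3}).
\end{itemize}

The operations inside the lemma are not new. Discarding outputs at block boundaries is the guard interval of \cite{Verdu}. Repeating $k$ inputs in the next block is how the fictitious inputs are chosen in \cite{Source}, and it is also the overlap-save method of block filtering. Moving codes between channels by simulation goes back to Shannon \cite{Shannon}. The original proof is already elementary, and the gain here is in its structure: one verification replaces two constructions and their separate analyses.

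Logarithms are natural, and $x_{i:j}$ means $(x_i,\dots,x_j)$. Section \ref{model} fixes the model. Section \ref{capacity} states the main theorem and the point to point bounds. Section \ref{symm} concerns the symmetrized KL bound, and Section \ref{poisson} the intensity constraints. The proofs are in the appendices.

\section{System Model}
\label{model}

There are $s$ transmitters and $d$ receivers, and there is no feedback. An input letter $x$ has one component for each transmitter, and an output letter $y$ has one component for each receiver. The alphabets are arbitrary standard Borel spaces. Fix an integer $k\ge 0$. A \emph{window} of a word is a run of $k+1$ consecutive letters. Let $W$ be a transition kernel from windows to output letters.

\begin{definition}\label{defMLN}
A network is an \emph{MLN of order $k$} with kernel $W$ if, given any input word $x_{1:N}$, the outputs $Y_{k+1},\dots,Y_N$ are independent and
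\begin{equation}
Y_i\sim W(\cdot\mid x_{i-k:i}).\label{eqMLN}
\end{equation}
The MLN is \emph{initialized} if this holds for all of $Y_1,\dots,Y_N$, with $x_{1-k:0}$ equal to a fixed initial word $v$.
\end{definition}

In an LTI-Poisson network with memory $k$, the count at receiver $j$ at time $i$ is
\begin{equation}
Y_{ji}\sim\Po\Big(\lambda_0+\sum_{l=1}^s\sum_{u=0}^k p_{l,j,u}\,x_{l,i-u}\Big).\label{eqPoisson}
\end{equation}
Here $x_{l,i}\ge0$ is the intensity chosen by transmitter $l$, the $p_{l,j,u}$ are hitting probabilities, and $\lambda_0$ is the background noise. The counts are independent given the inputs. Nothing is released before time $1$, so this MLN is initialized with $v=(0,\dots,0)$.

\section{Capacity of MLN Networks}
\label{capacity}

A code carries independent, uniformly distributed bit strings $M_{ij}$, one from each transmitter $i$ to each receiver $j$. Each transmitter encodes its own messages, and each receiver decodes from its own outputs. An error occurs if some message is decoded wrongly. A non-negative rate tuple $R=(R_{ij})$ is in the capacity region if, for every $\epsilon>0$ and all large $n$, some code for $n$ uses has error probability at most $\epsilon$ and messages of at least $n(R_{ij}-\epsilon)$ nats. We write $\mathcal{C}$ for the capacity region of the MLN.

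\begin{definition}[\cite{Source}]\label{defBlock}
For $r\ge1$, the \emph{block network} $W_r$ is the memoryless network that in one use takes a word $x_{1:k+r}$ and returns $r$ independent outputs $Y_i\sim W(\cdot\mid x_{i-k:i})$, $k<i\le k+r$, one for each window. Its capacity region is denoted by $r\,\mathcal{C}_r$.
\end{definition}

\begin{theorem}\label{thm1}
Consider an MLN of order $k$ that is initialized or has finite output alphabets. For every $r\ge1$,
\begin{equation}
\frac{r}{k+r}\,\mathcal{C}_r\subseteq\mathcal{C}\subseteq\mathcal{C}_r.\label{eqMain}
\end{equation}
The first inclusion holds for every MLN of order $k$.
\end{theorem}

Appendix \ref{AppA} proves the inner bound in general and the outer bound for initialized networks. Appendix \ref{AppB} supplies the extra step for networks that are not initialized.

\begin{remark}
The statement in \cite{Source} puts no condition on the first $k$ outputs, but its converse treats the network as initialized, since the first block also needs $k$ earlier inputs to copy. Some condition is necessary. Take $k=1$ and integer alphabets, and let $Y_1=X_1$ and $Y_i=0$ for $i\ge2$. This is an MLN with $\mathcal{C}_r=\{0\}$, yet its first output alone achieves every rate.
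\end{remark}

For $s=d=1$, write $C$ and $C_r$ for the suprema of the two regions. The coding theorem for memoryless channels states that the capacity is the supremum of $I(X;Y)$ over the input laws \cite[Ch.~7]{Gallager}, \cite{PW}. Applied to $W_r$, it gives the following.

\begin{corollary}\label{cor1}
For a point to point MLN that is initialized or has a finite output alphabet,
\begin{equation}
\frac{r}{k+r}C_r\le C\le C_r,\qquad C_r=\frac1r\sup I(X_{1:k+r};Y_{k+1:k+r}),\label{eqCor}
\end{equation}
where the supremum is over the laws of $X_{1:k+r}$.
\end{corollary}

The next result is \cite[Theorem 2]{Source}, written with suprema because the alphabets may be infinite.

\begin{theorem}\label{thm2}
Let $\mathcal{P}$ be the set of laws of $X_{1:k+1}$ under which $X_{1:k}$ and $X_{2:k+1}$ have the same distribution. Under the hypotheses of Corollary \ref{cor1},
\[
\sup_{\mathcal{P}}I(X_{k+1};Y_{k+1}\mid X_{1:k})\le C\le\sup_{\mathcal{P}}I(X_{1:k+1};Y_{k+1}).
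\]
\end{theorem}

The proof is in Appendix \ref{AppC}.

\begin{remark}
In \cite{Source} the averaged law of a window is only close to $\mathcal{P}$, and continuity of mutual information is needed to finish. We read the input word cyclically, which puts the averaged law exactly in $\mathcal{P}$. Cyclic indexing is a standard device for channels with memory; see \cite{Massey}.
\end{remark}

\section{Symmetrized KL Divergence Upper Bound}
\label{symm}

Let $I_{\mathsf{sym}}(X;Y)=D(P_{XY}\|P_XP_Y)+D(P_XP_Y\|P_{XY})$. The first term is $I(X;Y)$, and the second is the lautum information \cite{Lautum}. Thus $I\le I_{\mathsf{sym}}$. The resulting capacity bound for the memoryless Poisson channel was evaluated in \cite[Example 2]{Source}.

\begin{theorem}\label{thm3}
Let $Y\sim\Po(\lambda_0+X)$ with $\lambda_0>0$, and let $0<\A<\infty$ and $\alpha\ge0$. With $\beta=\min(\alpha,\A/2)$,
\[
\max_{0\le X\le\A,\ \E X\le\alpha}I_{\mathsf{sym}}(X;Y)=\beta\Big(1-\frac{\beta}{\A}\Big)\log\Big(1+\frac{\A}{\lambda_0}\Big).
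\]
\end{theorem}

The original derivation reduces to two-point inputs by the convex cover method and then optimizes by cases. The proof in Appendix \ref{AppD} needs neither step.

\section{Capacity of LTI-Poisson Networks}
\label{poisson}

A peak constraint only restricts an input alphabet, so Theorem \ref{thm1} covers it. In \cite[Section V]{Source} the bounds are also used with an average constraint $\alpha$, imposed on the block network by averaging over all of its input letters. This needs an argument, because repeating inputs can raise their average. For $k=1$ and $r=2$, the admissible word $(0,2\alpha,0,2\alpha,\dots)$ yields the overlapping blocks $(2\alpha,0,2\alpha)$, whose average is $4\alpha/3$.

Give transmitter $l$ a measurable cost function $c_l\ge0$ and a budget $\alpha_l>0$. A code is \emph{admissible} if each codeword of each transmitter $l$ has average cost at most $\alpha_l$ per letter. The average is over $N$ letters for $N$ uses of the MLN, and over $n(k+r)$ letters for $n$ uses of $W_r$.

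\begin{theorem}\label{thm4}
Suppose that each transmitter has a letter $0$ of zero cost, and that the MLN is initialized with the all-zero word. Then \eqref{eqMain} holds for the regions achieved by admissible codes. In particular, it holds for the network \eqref{eqPoisson} under positive average intensity budgets, with or without peak constraints.
\end{theorem}

The proof is in Appendix \ref{AppE}. It applies the same lemma to several independent codewords, staggered so that all positions of a codeword are repeated equally often.

\section{Conclusions}

The inner and outer bounds of \cite{Source} express a single fact: a code for blocks of one size can be run on blocks of any other size, at a cost of at most $k$ extra windows for each original block. For initialized networks, nothing else is needed. An arbitrary start with finite output alphabets, and average cost constraints with a zero-cost start, each take one further step.

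\appendices

\section{Proof of Theorem \ref{thm1}}
\label{AppA}

\begin{lemma}[Change of block size]\label{lem}
Let $m,a,n,b$ be positive integers with $m(k+a)\le k+nb$. Every code for $m$ uses of $W_a$ yields a code for $n$ uses of $W_b$ with the same messages and the same error probability.
\end{lemma}

\begin{proof}
Write the $m$ input blocks in a row, and pad with a fixed letter to get a word $z_{1:k+nb}$. In the $j$-th use of $W_b$, send $z_{(j-1)b+1\,:\,jb+k}$. This piece contains exactly the windows of $z$ that start at positions $(j-1)b+1,\dots,jb$. So the $n$ uses return one independent output for each window of $z$. Keep the outputs whose windows lie inside one of the $m$ original blocks. Given the messages, they have the joint law of the outputs of $m$ uses of $W_a$, so the original decoders apply with the same error probability. All positions involved are fixed in advance, so each terminal can carry out these steps on its own component.
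\end{proof}

By Definitions \ref{defMLN} and \ref{defBlock}, a code for one use of $W_{N-k}$ is an MLN code of length $N$ that ignores the first $k$ outputs. Likewise, a code of length $N$ for an initialized MLN is a code for one use of $W_N$ whose input begins with $v$. The theorem now follows by two substitutions.

\textbf{Lower bound:} Take $(m,a;\,n,b)=(\lfloor N/(k+r)\rfloor,\,r;\,1,\,N-k)$. A code for $m$ uses of $W_r$ becomes an MLN code of length $N$. Since $m/N\to1/(k+r)$, we get $\frac{1}{k+r}\,r\mathcal{C}_r\subseteq\mathcal{C}$.

\textbf{Upper bound:} Take $(m,a;\,n,b)=(1,\,nr;\,n,\,r)$. A code of length $nr$ for the initialized MLN becomes a code for $n$ uses of $W_r$. Hence $r\mathcal{C}\subseteq r\mathcal{C}_r$. \qed

\section{Theorem \ref{thm1} without Initialization}
\label{AppB}

Suppose that the first $k$ outputs of each receiver take at most $L<\infty$ values, and let $R\in\mathcal{C}$. It suffices to achieve $R$ by codes that ignore these outputs. Such a code of length $k+nr$ is a code for one use of $W_{nr}$, and the second substitution of Appendix \ref{AppA} again gives $rR\in r\mathcal{C}_r$. We use the standard method of selecting from a short list by a random tag (cf.\ \cite{Guruswami}).

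Take codes for $R$ of length $N$ and error probability $\epsilon_N\to0$. Fix the messages with $R_{ij}=0$ at values that do not increase the error probability. Split every other message as $M_{ij}=(M'_{ij},T_{ij})$, where $T_{ij}$ has $t=\lceil\sqrt N\rceil$ bits. The new code carries $M'_{ij}$ and sets $T_{ij}=h_{ij}(M'_{ij})$, where the $h_{ij}$ are independent uniformly random functions. Receiver $j$ runs its old decoder with each possible value of its first $k$ outputs. This gives at most $L$ candidates $(m',\tau)$ for each of its messages, and it selects one with $\tau=h_{ij}(m')$, if there is one.

Averaged over the functions, the $M_{ij}$ are independent and uniform. So all true messages are on their lists with probability at least $1-\epsilon_N$. Given all the $M_{ij}$ and all outputs, each value $h_{ij}(m')$ with $m'\ne M'_{ij}$ is still uniform. The average error probability is therefore at most $\epsilon_N+sdL2^{-t}$, and some fixed choice of the functions does as well. This bound tends to zero, and so does the rate loss, since $t/N\to0$. \qed

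\section{Proof of Theorem \ref{thm2}}
\label{AppC}

Put $N=k+r$. For a window $X_{1:k+1}$ with law $q$, put $J(q)=I(X_{1:k+1};Y_{k+1})$ and $K(q)=I(X_{k+1};Y_{k+1}\mid X_{1:k})$.

\textbf{Lower bound:} As in \cite{Source}, extend $q\in\mathcal{P}$ to a stationary Markov chain $X_{1:N}$ of order $k$, so that every window has law $q$. For $i>k$, the law of $(X_i,Y_i)$ given $X_{1:i-1}$ depends only on $X_{i-k:i-1}$. The chain rule in the inputs gives
\[
rC_r\ge I(X_{1:N};Y_{k+1:N})\ge\sum_{i=k+1}^N I(X_i;Y_i\mid X_{1:i-1})=rK(q).
\]
By \eqref{eqCor}, $C\ge\frac{r}{k+r}K(q)$. Let $r\to\infty$.

\textbf{Upper bound:} Take any law of $X_{1:N}$ and read the indices modulo $N$. Let $q_i$ be the law of $X_{i-k:i}$, and let $q=\frac1N\sum_{i=1}^Nq_i$. Under $q$, the first $k$ letters and the last $k$ letters both have the average law of the $N$ cyclic runs of length $k$. Hence $q\in\mathcal{P}$. The outputs come from a memoryless channel applied to the windows, and $J$ is non-negative and concave. Therefore
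\[
I(X_{1:N};Y_{k+1:N})\le\sum_{i=k+1}^NJ(q_i)\le\sum_{i=1}^NJ(q_i)\le NJ(q).
\]
By \eqref{eqCor}, $C\le\frac{k+r}{r}\sup_{\mathcal{P}}J$. Let $r\to\infty$. \qed

\section{Proof of Theorem \ref{thm3}}
\label{AppD}

Put $\mu=\E X$ and $g(x)=\log(1+x/\lambda_0)$. Then
\[
\log\frac{p(y\mid x)}{p(y)}=y\,g(x)-x-\log\E\, e^{y g(X)-X}.
\]
The last logarithm lies in $[-\A,\,y\,g(\A)]$, so every term is integrable. The quantity $I_{\mathsf{sym}}$ is the mean of this expression under $P_{XY}$ minus its mean under $P_XP_Y$. Terms in one variable cancel. Since $\E[Y\mid X]=\lambda_0+X$, what remains is the covariance formula of \cite{Source}, $I_{\mathsf{sym}}=\E[(X-\mu)g(X)]$.

For $0\le x\le\A$ we have $x-\mu\le x(1-\mu/\A)$ and $0\le g(x)\le g(\A)$. Hence
\[
(x-\mu)\,g(x)\le x\,(1-\mu/\A)\,g(\A),
\]
with equality at $x=0$ and at $x=\A$. Taking means gives $I_{\mathsf{sym}}\le\mu(1-\mu/\A)g(\A)$, with equality for the law on $\{0,\A\}$ with mean $\mu$. Over $0\le\mu\le\min(\alpha,\A)$, this is largest at $\mu=\beta$. \qed

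\section{Proof of Theorem \ref{thm4}}
\label{AppE}

Use $0$ as the padding letter in Lemma \ref{lem}.

\textbf{Lower bound:} The first substitution of Appendix \ref{AppA} repeats no letter, so it preserves admissibility.

\textbf{Upper bound:} Let $R\in\mathcal{C}$. Fix $\delta>0$ and a positive multiple $m$ of $r$. For large $n$, let $\ell=k+a$ be the largest integer with
\[
\ell\equiv1\pmod r,\qquad(1+\delta)\,m\ell\le nr.
\]
Take admissible MLN codes for $R$ of length $a$ and error probability $\epsilon_a\to0$. Using such a code $m$ times, with independent messages and with the prefix $v$ each time, gives a code for $m$ uses of $W_a$. Lemma \ref{lem} turns it into a code for $n$ uses of $W_r$ with error probability at most $m\epsilon_a$.

Consider one transmitter, with cost $c$ and budget $\alpha$. Its blocks $U^0,\dots,U^{m-1}$ are independent and identically distributed. Each has $\ell$ letters and total cost at most $\ell\alpha$. Position $t$ of the word $z$ is sent at most $w(t)$ times, where $w(t)$ is the number of multiples of $r$ in $[t-k,\,t+r-1]$. The function $w$ has period $r$ and sums to $k+r$ over a period. Letter $u$ of $U^q$ is at position $q\ell+u\equiv q+u\pmod r$. So the total transmitted cost is at most
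\[
S=\sum_{q=0}^{m-1}S_q,\qquad S_q=\sum_{u=1}^{\ell}w(q+u)\,c(U^q_u).
\]
Put $B=m\ell(k+r)\alpha/r$. Since $\sum_{q}w(q+u)=m(k+r)/r$ for every $u$, we have $\E S\le B$. The $S_q$ are independent and lie in $[0,rB/m]$, so $\mathsf{Var}(S)\le\sum_q\E S_q^2\le rB^2/m$. The allowed total cost is $n(k+r)\alpha\ge(1+\delta)B$. By Chebyshev's inequality, it is exceeded with probability at most $r/(m\delta^2)$.

Replace each codeword that exceeds its allowance by the all-zero word. The resulting code is admissible, and its error probability is at most
\[
m\epsilon_a+\frac{sr}{m\delta^2}.
\]
Since $ma/n\to r/(1+\delta)$, its rates are asymptotically at least $rR/(1+\delta)$. Choosing $\delta$ small, then $m$ large, and then $n$ large shows that $rR\in r\mathcal{C}_r$. \qed

\end{document}
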